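\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ecc}{\operatorname{ecc}}

\begin{document}
\begin{frontmatter}

\title{Optimal Re-convergence of Distance States in Time-Varying Undirected Networks with Limited Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Articulation points can be identified from distance vectors, provided these are kept current as edges change. Xie, Zheng, Zhang and Liu restore the vectors within $2n$ rounds by exchanging them in full. We determine the optimal worst-case re-convergence time for diameter $D$ and $B$-bit messages, in synchronous networks with identifiers $1,\dots,n$, known neighbors and a common round counter. It is $\Theta(D+\frac nB\log D)$ for all $D\ge3$ and $B\ge1$. When $D=o(n)$ and $\min\{D,n/B\}\to\infty$, it equals
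\[
D+(1+o(1))\,\frac nB\,\log_2\min\Big\{D,\frac nB\Big\}.
\]
The protocol is deterministic and does not know $D$. A node recovers its distances up to radius $r$ even if the network keeps changing outside that radius. A variant recovers from corrupted memory on a fixed topology in the same order of time.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Motivation and Literature Review}
A network survives the loss of any one node exactly when it has no \emph{articulation point} (AP). A central unit can find the APs by depth-first search \citep{Tarjan}. Without one, a node can decide whether it is an AP by comparing its distance vector with those of its neighbors \citep{MRZ,Xie}. This test needs no map of the network. It does need correct distances, so in a time-varying network its response time is the time that the distances take to re-converge.

\citet{Xie} proposed an incremental protocol for this task. Their main theorem states that, after any sequence of edge changes, all reachability and distance states are correct once the whole network has been static for $2n$ rounds. Every message contains a full distance vector, which takes $\Theta(n\log n)$ bits when written entry by entry, and a set of change flags.

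With messages of that size, time proportional to the diameter $D$ is classical. The update protocols of \citet{Dolev} and \citet{DolevHerman} exchange whole tables and stabilize in $O(D)$ rounds. Short update messages suffice when the nodes replicate the topology or the input \citep{ACK,Foerster}, but then every node holds a global map. One can also restart a static algorithm after each change by a network-wide reset \citep{AAG}.

For static networks and $O(\log n)$-bit messages, all distances can be computed in $O(n)$ rounds \citep{HW,PRT}. The closest work to ours is the source detection algorithm of \citet{LP}; see also \citet{LPP}. It sends pairs (distance, identifier) in lexicographic order and takes $n+O(D)$ rounds. Packing several pairs into a $B$-bit message gives $O(D+\frac nB\log n)$. The known lower bound is $\Omega(D+n/B)$ \citep{FHW,LPS}. \citet{MRZ} need only $O(n)$ rounds with constant-size messages, but they index distances by a numbering that their algorithm constructs. \citet{Hua} announced a bound of $O(D+n/B)$. Our lower bound shows that this order is not attainable for vectors indexed by the given identifiers, as the states of \citet{Xie} are.

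For these states, the earlier bounds thus leave a logarithmic gap even in static networks. We close the gap and attain the optimum under topological changes.

\subsection{Statement of Contributions}
Our protocol uses no change flags. Each node finds the first place at which a neighbor's copy of its distances is out of date, and broadcasts the longest correction that fits into one message. The contributions are as follows. The model is given in Section~\ref{sec:settings}.

\begin{itemize}
\item We determine the optimal re-convergence time up to a constant factor for all $D\ge3$ and $B\ge1$. When $D=o(n)$ and $\min\{D,n/B\}\to\infty$, we determine its excess over $D$ up to a factor $1+o(1)$ (Theorems~\ref{thm:global} and~\ref{thm:lower}, Corollary~\ref{cor:opt}). The upper bound is deterministic and uses local broadcast. The lower bound also covers randomized protocols with unlimited memory.
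\item We replace global stability by local stability. Distances up to radius $r$ re-converge when only the edges within that radius are static (Theorem~\ref{thm:local}). A similar guarantee holds for the AP decision (Theorem~\ref{thm:ap}).
\item We give a variant that recovers from arbitrary memory contents on a fixed topology, in the optimal order of time (Theorem~\ref{thm:stab}).
\end{itemize}

In particular, messages of $6\lceil\log_2 n\rceil+2$ bits already give fewer than $2n$ rounds, and $o(n)$ rounds if $D=n^{o(1)}$. Messages of $2n+O(\log n)$ bits give $D$ rounds.

Three ingredients are borrowed: the lexicographic order and the comparison of neighboring lists come from \citet{LP}, the rule that discards entries beyond a missing distance from \citet{Dolev} and \citet{DolevHerman}, and the coding of a set by its rank from \citet{Cover}. The new step is a potential function that measures progress in bits. It accounts at once for propagation delay, variable-length coding and the removal of stale entries.

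\section{Problem Formulation}
This section fixes the notation and the communication model, and introduces the representation of distances used by the protocol.

\subsection{Notation and Graph Theory}
The network is an undirected graph $\cG[t]=(\cV,\mathcal{E}[t])$, $t=0,1,\dots$, with $\cV=\{1,\dots,n\}$ and $n\ge2$. It need not be connected. The neighbor set of node $i$ is $\cN_i[t]$. An AP is a node whose removal increases the number of components.

Starred quantities refer to the graph $\cG[T]$ at a reference time $T$. Thus $d^*_{ik}$ is the distance from $i$ to $k$ in $\cG[T]$, and $x^*_{ik}$ is $1$ if this distance is finite and $0$ otherwise. We write $\ecc(i)$ for the largest finite entry of $d_i^*$, and put
\[
D=\max_i\ecc(i),\qquad \cV_i(r)=\{k\mid d^*_{ik}\le r\}.
\]
Logarithms written $\log$ are to base $2$, and $\log^+z=\max\{0,\log z\}$. Intervals are sets of integers, and $\min\emptyset=\infty$.

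\subsection{Problem Settings}\label{sec:settings}
As in \citet{Xie}, communication is synchronous, and every node knows $n$, its identifier and the round number. At time $t$, node $i$ learns $\cN_i[t]$, reads the messages sent to it at time $t-1$, and updates its states $x_i[t]$ and $d_i[t]$. It then sends a word of $B$ bits over each incident edge. A word is delivered if its edge is still present at time $t+1$. Silence, if used, counts as one of the $2^B$ words. Our protocols send the same word to all neighbors.

A protocol \emph{re-converges in $\tau$ rounds} if, whatever changes occurred up to time $T$, we have $(x[t],d[t])=(x^*,d^*)$ for every $t\ge T+\tau$ such that the graph is constant on $[T,t]$. Let $\tau_{\rm opt}(n,D,B)$ be the least $\tau$ that a deterministic protocol achieves over all final graphs whose components have diameter at most $D$, where $D\le n-1$. The objective is to determine $\tau_{\rm opt}$.

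\subsection{Preliminaries on Distance Representation}
For $s,k\in[1,n]$, define the \emph{position}
\[
\langle s,k\rangle=(s-1)n+k\in[1,n^2].
\]
The $n$ positions with first coordinate $s$ form \emph{layer} $s$. A distance state $d_j$ is represented by the set
\begin{equation}\label{eq:set}
\cS_j=\{\langle d_{jk},k\rangle\mid 1\le d_{jk}<\infty\},
\end{equation}
and $d_j^*$ likewise by $\cS_j^*$. For two sets of positions, we write $\mathcal{X}\equiv_p\mathcal{Y}$ if they have the same elements in $[1,p]$. This condition is void for $p\le0$. For example, $\cS_i\equiv_{rn}\cS_i^*$ says that $\min\{d_{ik},r+1\}=\min\{d^*_{ik},r+1\}$ for all $k$.

\section{Incremental Update Mechanism under Limited Bandwidth}
To handle every $B\ge1$, we group the rounds into \emph{frames} of $F$ rounds. A frame carries a header of $h$ bits and a payload of $b$ bits, where
\begin{equation}\label{eq:hb}
h=5\lceil\log n\rceil+1,\qquad b=FB-h\ge1 .
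\end{equation}
For $B>h$ one may take $F=1$. Time $uF$ is called \emph{boundary} $u$. States change only at boundaries, and a message composed at boundary $u$ is read at boundary $u+1$.

\subsection{Patch Propagation}
For each neighbor $j$, node $i$ keeps a \emph{copy} $\cC_{ij}\subseteq[1,n^2]$ of $\cS_j$. Node $j$ keeps a \emph{mirror} $\cM_{ij}$ of that copy.

If all mirrors at $j$ equal $\cS_j$, then $j$ is idle. Otherwise, let $p$ be the first position at which some mirror differs from $\cS_j$. Node $j$ takes the largest $q\in[p,n^2]$ such that
\begin{equation}\label{eq:fit}
\binom{q-p}{w}\le2^b,\qquad\text{where } w=|\cS_j\cap(p,q]|.
\end{equation}
The choice $q=p$ always qualifies. The node broadcasts a \emph{patch} describing $\cS_j\cap[p,q]$. The header contains $p$, $q$, $w$ and one bit telling whether $p\in\cS_j$. The payload is the rank of $\cS_j\cap(p,q]$ among the $w$-element subsets of $(p,q]$. A fixed header with $q<p$ means idle. \emph{Applying} the patch to a set $\mathcal{X}$ replaces $\mathcal{X}\cap[p,q]$ by the transmitted set and leaves the rest unchanged. Stale entries in $[p,q]$ are therefore erased without being named.

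\begin{exmp}
Let $n=5$ and $b=6$. Suppose $d_1=[0,1,2,3,4]$, while the only mirror at node $1$ describes $[0,1,2,2,1]$. Then $\cS_1=\{2,8,14,20\}$ and the mirror is $\{2,5,8,9\}$, so $p=5$. Since $\binom{11}{2}\le64<\binom{12}{2}$, we get $q=16$. The patch turns the copy into $\{2,8,14\}$.
\end{exmp}

An edge is \emph{established} at boundary $u\ge1$ if it was present at all times in $[(u-1)F,uF]$. Both endpoints know whether this is the case. On an established edge, the last patch is applied to both the copy and the mirror. On any other edge, and on all edges at $u=0$, both are emptied. By induction on $u$,
\begin{equation}\label{eq:mirror}
\cC_{ij}=\cM_{ij}
\end{equation}
holds for every edge present at a boundary.

\subsection{Distance Update and Local State Correction}
Node $i$ first takes a Bellman--Ford step. It sets $\widehat d_{ii}=0$, sets $\widehat d_{ik}=1$ for $k\in\cN_i$, and for all other $k$ sets
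\begin{equation}\label{eq:bf}
\widehat d_{ik}=1+\min\Big\{s\ \Big|\ \langle s,k\rangle\in\bigcup_{j\in\cN_i}\cC_{ij}\Big\}.
\end{equation}
The finite distances from a node are consecutive integers, so estimates beyond a missing value are discarded. Let $g_i\le n$ be the least positive integer that is not an entry of $\widehat d_i$. Then
\begin{equation}\label{eq:gap}
(x_{ik},d_{ik})=
\begin{cases}
(1,\widehat d_{ik}),&\text{if }\widehat d_{ik}<g_i,\\
(0,\infty),&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lem}\label{lem:step}
Suppose node $j$ executes \eqref{eq:bf} and \eqref{eq:gap} with neighbor set $\cN_j[T]$, and let $0\le p\le n^2$.
\begin{enumerate}
\item[(a)] If $\cC_{jl}\equiv_{p-n}\cS_l^*$ for all neighbors $l$, then $\cS_j\equiv_p\cS_j^*$.
\item[(b)] If $\cS_j\equiv_{(\ecc(j)+1)n}\cS_j^*$, then $(x_j,d_j)=(x_j^*,d_j^*)$.
\end{enumerate}
\end{lem}
\begin{pf}
See Appendix~\ref{app:step}.
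\end{pf}

\subsection{Algorithm and Analysis}
Algorithm~\ref{alg:main} collects these rules. By the value of a variable at a boundary we mean its value after the algorithm has been executed there.

\begin{algorithm}[h]
\caption{Update of Node $i$ at a Boundary}\label{alg:main}
\begin{algorithmic}[1]
\State Discard the copies and mirrors of former neighbors
\ForAll{$j\in\cN_i$}
  \If{edge $(i,j)$ is established}
    \State Apply the patch just received from $j$, if any, to $\cC_{ij}$
    \State Apply the patch just sent by $i$, if any, to $\cM_{ji}$
  \Else
    \State $\cC_{ij}\gets\emptyset$, $\cM_{ji}\gets\emptyset$
  \EndIf
\EndFor
\State Compute $x_i$, $d_i$ and $\cS_i$ by \eqref{eq:bf}, \eqref{eq:gap} and \eqref{eq:set}
\State Unless idle, compose a patch by \eqref{eq:fit} and broadcast it during the next frame
\end{algorithmic}
\end{algorithm}

The first guarantee is local. It holds for all nodes and radii simultaneously, since the radius is not an input of the algorithm.

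\begin{thm}[Local Re-convergence]\label{thm:local}
Let $i\in\cV$, $1\le r\le n$, $N=|\cV_i(r)|$ and
\begin{equation}\label{eq:m}
m=r+\left\lceil\frac Nb\log^+\min\Big\{\frac{ern}{N},\frac{2n}{b}\Big\}\right\rceil .
\end{equation}
Suppose $\cN_j[t]=\cN_j[T]$ for all $j\in\cV_i(r-1)$ and $t\in[T,T']$. All other changes, before or after $T$, are arbitrary. Then at every time in $[T+Fm-1,\,T']$, Algorithm~\ref{alg:main} satisfies
\[
\cS_i\equiv_{rn}\cS_i^*\quad\text{and}\quad
\cC_{ij}\equiv_{(r-1)n}\cS_j^*\ \text{ for all }j\in\cN_i[T].
\]
\end{thm}
\begin{pf}
See Appendix~\ref{app:local}.
\end{pf}

Under this hypothesis, the distances from $i$ up to $r$ are the same in $\cG[t]$ as in $\cG[T]$, so the recovered values are current. Taking $r$ large gives the main upper bound.

\begin{thm}[Dynamic Re-convergence]\label{thm:global}
Algorithm~\ref{alg:main} re-converges in
\begin{equation}\label{eq:tau}
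\begin{aligned}
\tau_F={}&F(D+1)-1\\
&+F\left\lceil\frac nb\log^+\min\Big\{e(D+1),\frac{2n}{b}\Big\}\right\rceil
\end{aligned}
\end{equation}
rounds, whether or not $\cG[T]$ is connected.
\end{thm}
\begin{pf}
Apply Theorem~\ref{thm:local} to each node $i$ with $r=\ecc(i)+1\le D+1$, and then Lemma~\ref{lem:step}(b). The function $N\log(ern/N)$ increases with $N$ for $N\le rn$. Hence \eqref{eq:m} is at most its value at $N=n$ and $r=D+1$.\qed
\end{pf}

\begin{rem}
Take $F=1$. If $B=6\lceil\log n\rceil+2$, then $b\ge\log(2n)$ and $\tau_1\le D+n<2n$. If $B\ge2n+h$, then $\tau_1=D$. The case $T=0$ covers computation from scratch in a static network.
\end{rem}

The next result shows that \eqref{eq:tau} cannot be substantially improved.

\begin{thm}[Lower Bound]\label{thm:lower}
Let $3\le D\le n-1$. Consider any protocol, possibly randomized, that for all final graphs of diameter at most $D$ has correct distance states with probability greater than $1/2$ after $\tau$ static rounds. Then for every integer $y\in[2,D-1]$,
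\begin{equation}\label{eq:lower}
\tau>D-y-1+\frac{(n-D)\log y-1}{B}.
\end{equation}
This holds even if the network is a tree at all times. It also holds if the only change is the addition of one edge between two components.
\end{thm}
\begin{pf}
See Appendix~\ref{app:lower}.
\end{pf}

\begin{cor}[Optimal Time]\label{cor:opt}
Let $n\ge6$, $3\le D\le n-1$ and $B\ge1$.
\begin{enumerate}
\item[(a)] $\tau_{\rm opt}=\Theta\big(D+\frac nB\log D\big)$, with absolute constants.
\item[(b)] If $D=o(n)$ and $\min\{D,n/B\}\to\infty$, then
\[
\tau_{\rm opt}=D+(1+o(1))\frac nB\log\min\Big\{D,\frac nB\Big\}.
\]
\item[(c)] If $D\le n/2$, then messages of $\Theta(n)$ bits are necessary and sufficient for re-convergence in $D+O(1)$ rounds.
\end{enumerate}
\end{cor}
\begin{pf}
See Appendix~\ref{app:opt}.
\end{pf}

\subsection{Recovery from Corrupted States}
Topological changes never violate \eqref{eq:mirror}, but a memory fault can. The nodes must then resend information that they believe to be correct. Resending whole vectors could take $\Theta(n\log n)$ bits, because a corrupted vector may contain large distances even when $D$ is small. We therefore resend small distances more often than large ones.

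\begin{thm}[Self-stabilization]\label{thm:stab}
Let $B\ge1$ and extend Algorithm~\ref{alg:main} by the deterministic refresh rule of Appendix~\ref{app:stab}. Suppose that at time $T$ all variables and all messages in transit have arbitrary values in their ranges, while $n$, $B$, the identifiers and the round number are intact. If the graph is constant from time $T$ on, then $(x,d)=(x^*,d^*)$ from time
\[
T+O\Big(D+1+\frac nB\log(D+2)\Big)
\]
on. The rule does not use $D$.
\end{thm}
\begin{pf}
See Appendix~\ref{app:stab}.
\end{pf}

\subsection{Privacy Preservation}
Suppose the graph stays constant after Algorithm~\ref{alg:main} has re-converged. The first disagreement between $\cS_j$ and its mirrors then moves to the right in every frame. Hence all nodes eventually become idle, with $\cC_{ij}=\cM_{ij}=\cS_j^*$. At that point each node stores only its own distance vector and those of its neighbors. This is the information on which the privacy discussion of \citet{Xie} is based. We make no claim about what can be inferred from recorded transients.

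\section{Distributed AP Identification in Time-Varying Networks}
We use a version of the distance criterion of \citet{MRZ} and \citet{Xie} that inspects the layers one at a time. It can therefore stop before it reaches layers that are still wrong.

\subsection{Identification Criterion}
For a radius $\rho\ge1$ and each neighbor $j$, node $i$ forms the set
\begin{align*}
\cA_j(\rho)=\{j\}\cup\{k\ne i\mid{}& d_{ik}\le\rho\text{ and}\\
&\langle s,k\rangle\in\cC_{ij}\text{ for some }s\le d_{ik}\}.
\end{align*}
It merges intersecting sets until disjoint \emph{clusters} remain. At each boundary, it tries $\rho=1,2,\dots,n$ and stops as soon as one of the following rules applies.
\begin{enumerate}
\item If there is at most one cluster, it reports that it is not an AP.
\item If there are several clusters and one of them contains no $k$ with $d_{ik}=\rho$, it reports that it is an AP.
\end{enumerate}

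\subsection{Correctness under Local Stability}
Let $\cH_\rho$ be the subgraph of $\cG[T]$ induced by $\cV_i(\rho)\setminus\{i\}$. Let $\rho_i$ be the least $\rho\ge1$ such that $\cH_\rho$ has at most one component, or has a component with no node at distance $\rho$ from $i$. Clearly $\rho_i\le\ecc(i)+1$.

\begin{thm}\label{thm:ap}
Suppose the hypothesis of Theorem~\ref{thm:local} holds with $r=\min\{\rho_i,\ecc(i)\}+1$. Then node $i$ reports its AP status in $\cG[t]$ correctly for all $t\in[T+Fm-1,\,T']$. In particular, all reports are correct after $\tau_F$ static rounds.
\end{thm}
\begin{pf}
See Appendix~\ref{app:ap}.
\end{pf}

Theorem~\ref{thm:lower} concerns distances and does not apply to the AP decision alone. In a static network, the APs can be found without distance vectors by a randomized algorithm in $D\cdot\operatorname{polylog}n$ rounds with $O(\log n)$-bit messages \citep{PP}.

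\section{Numerical Illustration}
Table~\ref{tab} evaluates the proved bounds for $n=4096$ and $D=20$; it does not report simulations. For these parameters the guarantee of \citet{Xie} is $8192$ rounds, and a distance vector with $12$ bits per entry has $49152$ bits.

\begin{table}[h]
\centering
\caption{Worst-case rounds to re-converge.}\label{tab}
\begin{tabular}{rcl}
\hline
$B$ & Upper bound \eqref{eq:tau}, $F=1$ & Lower bound \eqref{eq:lower}\\
\hline
128 & 377 & 136 ($y=19$)\\
256 & 134 & 68 ($y=19$)\\
1024 & 34 & 24 ($y=6$)\\
4096 & 22 & 18 ($y=2$)\\
8253 & 20 & 18 ($y=2$)\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We determined how fast distance states can re-converge after arbitrary edge changes in a synchronous network with $B$-bit messages. For $D\ge3$, a deterministic broadcast protocol attains the optimal order at every bandwidth. It also confines the effect of distant changes and supports AP identification. The sharp constant is established when $D=o(n)$ and $\min\{D,n/B\}\to\infty$. It remains open for bounded $D$, for $D$ proportional to $n$, and for recovery from corrupted memory.

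\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
(a) The entries $\widehat d_{jk}$ with $k=j$ or $k\in\cN_j[T]$ are correct. For any other $k$, we have $d^*_{jk}=1+\min_l d^*_{lk}$ over the neighbors $l$, and every $d^*_{lk}$ is at least $1$. Let $\sigma\ge0$ be the largest integer with $(\sigma-1)n+k\le p$. The positions $\langle s,k\rangle$ with $1\le s\le\sigma-1$ lie in $[1,p-n]$, where the copies are correct. Therefore
\[
\min\{\widehat d_{jk},\sigma+1\}=\min\{d^*_{jk},\sigma+1\}.
\]
So $\widehat d_j$ and $d_j^*$ occupy the same positions in $[1,p]$.

Rule \eqref{eq:gap} only deletes positions. Let $\langle s,k\rangle\in\cS_j^*\cap[1,p]$. Every earlier layer contains an element of $\cS_j^*$ and lies inside $[1,p]$. Hence all the values $1,\dots,s$ occur in $\widehat d_j$. Thus $g_j>s$, and $\langle s,k\rangle$ is not deleted.

(b) By hypothesis, layer $\ecc(j)+1$ of $\cS_j$ is empty. By \eqref{eq:gap}, so are all later layers. Hence $\cS_j=\cS_j^*$.\qed

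\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
\emph{Step 1: a linear bound on the code length.}
For $\gamma>0$, put $\mu=\gamma\ln2$ and $\alpha=\log^+(1/\mu)$. For integers $0\le w\le\ell$, we have $\binom{\ell}{w}\mu^w\le(1+\mu)^\ell\le2^{\gamma\ell}$. Hence
\begin{equation}\label{eq:binom}
\log\binom{\ell}{w}\le\gamma\ell+\alpha w .
\end{equation}
We claim that $\gamma$ can be chosen so that
\begin{equation}\label{eq:gamma}
\gamma n\ge b\qquad\text{and}\qquad\gamma rn+\alpha N\le mb .
\end{equation}
Let $Z=\min\{ern/N,\,2n/b\}$, so that $mb\ge rb+N\log^+Z$.

If $n/(b\ln2)\le Z$, take $\gamma=b/n$. Then $\alpha\le\log^+Z$, and \eqref{eq:gamma} follows.

Otherwise $Z<n/(b\ln2)<2n/b$, so $Z=ern/N$. Take $\gamma=N/(rn\ln2)$. The inequality $Z<n/(b\ln 2)$ gives $\gamma n>b$. Moreover, $\alpha=\log(rn/N)$, so $\gamma rn+\alpha N=N\log Z\le mb$. This proves the claim.

\emph{Step 2: the potential.}
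For a node $j$ and $p\in[0,n^2]$, define
\[
\Psi_j(p)=\gamma p+\alpha\,|\cS_j^*\cap[1,p]| .
\]
This function is strictly increasing, with $\Psi_j(0)=0$. If $j$ and $l$ are adjacent in $\cG[T]$ and $p\ge n$, then
\begin{equation}\label{eq:hop}
\Psi_l(p-n)\le\Psi_j(p)-b .
\end{equation}
To see this, consider a node $k\ne l$ whose position in $\cS_l^*$ is at most $p-n$. If $k\ne j$, then its position in $\cS_j^*$ is at most $p$, because $d^*_{jk}\le d^*_{lk}+1$. If $k=j$, assign to it the position $\langle1,l\rangle\le n$ of $\cS_j^*$. This assignment is injective, so
\[
|\cS_l^*\cap[1,p-n]|\le|\cS_j^*\cap[1,p]| .
\]
Together with $\alpha\ge0$ and $\gamma n\ge b$, this gives \eqref{eq:hop}.

\emph{Step 3: each frame advances the potential by $b$.}
Let $u_0=\lceil T/F\rceil$. We consider only boundaries $u\ge u_0$ with $uF\le T'$. At these boundaries, every $j\in\cV_i(r-1)$ has neighbor set $\cN_j[T]$. For $u>u_0$, all its edges are established.

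For $j\in\cV_i(r-1)$, put $R_j=r-d^*_{ij}\ge1$ and
\[
P_j(\nu)=\max\{p\in[0,R_jn]\mid\Psi_j(p)\le\nu b\}.
\]
We prove the following statements for all such $j$ together.
\begin{itemize}
\item[$(\mathrm A_\nu)$] $\cS_j\equiv_{P_j(\nu)}\cS_j^*$ at all boundaries $u\ge u_0+\nu-1$.
\item[$(\mathrm B_\nu)$] $\cM_{lj}\equiv_{P_j(\nu)}\cS_j^*$ for all $l\in\cN_j[T]$, at all boundaries $u\ge u_0+\nu$.
\end{itemize}
Statement $(\mathrm B_0)$ is void, since $P_j(0)=0$. Let $\nu\ge1$ and assume $(\mathrm B_{\nu-1})$. Fix $j$ and write $P=P_j(\nu)$.

We first prove $(\mathrm A_\nu)$. If $P\le n$, then Lemma~\ref{lem:step}(a) applies directly. Otherwise $R_j\ge2$, so every neighbor $l$ of $j$ lies in $\cV_i(r-1)$ and has $R_l\ge R_j-1$. Thus $P-n\le R_ln$, and $\Psi_l(P-n)\le(\nu-1)b$ by \eqref{eq:hop}. It follows that $P-n\le P_l(\nu-1)$. By $(\mathrm B_{\nu-1})$ for node $l$ and by \eqref{eq:mirror}, we have $\cC_{jl}\equiv_{P-n}\cS_l^*$ at all boundaries $u\ge u_0+\nu-1$. Lemma~\ref{lem:step}(a) now gives $(\mathrm A_\nu)$.

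To prove $(\mathrm B_\nu)$, let $u\ge u_0+\nu$ and consider boundary $u-1$. There $\cS_j\equiv_P\cS_j^*$ by $(\mathrm A_\nu)$, and all mirrors at $j$ agree with $\cS_j^*$ up to $P_j(\nu-1)$ by $(\mathrm B_{\nu-1})$. If $j$ is idle or its patch starts after $P$, then the mirrors are already correct up to $P$ and remain so at boundary $u$.

Otherwise, the patch starts at some $p$ with $P_j(\nu-1)<p\le P$. The maximality of $P_j(\nu-1)$ gives $\Psi_j(p)>(\nu-1)b$. With $w=|\cS_j\cap(p,P]|=|\cS_j^*\cap(p,P]|$, inequality \eqref{eq:binom} yields
\[
\log\binom{P-p}{w}\le\Psi_j(P)-\Psi_j(p)<b .
\]
So $P$ satisfies \eqref{eq:fit}, and the patch ends at some $q\ge P$. At boundary $u$, every mirror therefore agrees on $[1,q]$ with the value that $\cS_j$ had at boundary $u-1$. This proves $(\mathrm B_\nu)$.

\emph{Step 4: conclusion.}
By \eqref{eq:gamma}, $\Psi_i(rn)\le mb$, so $P_i(m)=rn$. If $r\ge2$, then \eqref{eq:hop} gives $P_j(m-1)=(r-1)n$ for each neighbor $j$ of $i$. If $r=1$, the assertion about the copies is void. By $(\mathrm A_m)$, $(\mathrm B_{m-1})$ and \eqref{eq:mirror}, both assertions hold from boundary $u_0+m-1$ on. Finally, $(u_0+m-1)F\le T+Fm-1$.\qed

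\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We count the information crossing one edge, as \citet{LPS} and \citet{Nan} do, and also account for the time it needs to travel.

Put $a=D-y\ge1$. For each map $f:[D+1,n]\to[a+1,D]$, let $\cG_f$ be the path $1,2,\dots,D$ with each node $k>D$ attached as a leaf to $f(k)$. This is a tree of diameter at most $D$, and $d^*_{1k}=f(k)$. The $y^{n-D}$ maps thus give distinct vectors $d_1^*$.

The network is $\cG_f$ from time $T$ on. For the first scenario, it is $\cG_{f_0}$ before time $T$, for a fixed map $f_0$. For the second, it is $\cG_f$ without the edge $(a,a+1)$ before time $T$.

Fix all random bits. In both scenarios, the states of nodes $1,\dots,a$ at time $T$ are independent of $f$, and so are their neighbor sets at all times. By induction on $t$, the state of a node $c\le a$ at time $T+t$ is determined by the words sent from $a+1$ to $a$ at the times in $[T,\,T+t-1-(a-c)]$. As $f$ varies, node $1$ therefore has at most $2^{B\max\{0,\tau-a+1\}}$ outputs at time $T+\tau$. It is correct for at most that many maps.

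Averaging over $f$ and over the random bits gives
\[
2^{B\max\{0,\tau-a+1\}}>\tfrac12\,y^{n-D}\ge1 .
\]
Hence $\tau-a+1$ is positive and exceeds $((n-D)\log y-1)/B$, which is \eqref{eq:lower}.\qed

\section{Proof of Corollary~\ref{cor:opt}}\label{app:opt}
Put $X=\min\{D,n/B\}$. For $0<\varepsilon\le1$, choose $F=\lceil(1+1/\varepsilon)h/B\rceil$, which does not depend on $D$. Then $b\ge FB/(1+\varepsilon)\ge B/2$. Since $e(D+1)\le4D$ for $D\ge3$, Theorem~\ref{thm:global} gives
\begin{equation}\label{eq:eps}
\tau_F\le D+1+(F-1)(D+2)+(1+\varepsilon)\frac nB\log^+(4X).
\end{equation}

(a) Take $\varepsilon=1$, so that $F-1\le2h/B$. The function $z/\log z$ increases for $z\ge3$, so $D\log n\le n\log D$. The upper bound follows from \eqref{eq:eps}.

For the lower bound, apply Theorem~\ref{thm:lower} with diameter $D'=\min\{D,\lfloor n/2\rfloor\}\ge\max\{3,D/2\}$ and with $y=\lceil D'/2\rceil$. It gives both $\tau_{\rm opt}\ge\lfloor D'/2\rfloor$ and $\tau_{\rm opt}\ge(n\log y)/(3B)$. Since $y\ge\max\{2,D/4\}$, we have $\log y=\Omega(\log D)$.

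(b) Fix $\varepsilon$, and note that $\frac nB\log X\to\infty$. If $F=1$, the term $(F-1)(D+2)$ vanishes. If $F>1$, then $B=O(\log n)$, so $\log X=(1-o(1))\log D$, and this term is $O(D\log n/B)$. Considering the cases $D\le\sqrt n$ and $D>\sqrt n$ gives
\[
\frac{D\log n}{n\log D}\le\max\Big\{\frac{\log n}{\sqrt n},\frac{2D}{n}\Big\}\to0 .
\]
Thus \eqref{eq:eps} yields $\tau_{\rm opt}\le D+(1+\varepsilon+o(1))\frac nB\log X$ for every fixed $\varepsilon$.

Conversely, take $y=\lfloor X\rfloor-1$ in \eqref{eq:lower}. Since $y+1\le n/B$,
\[
\tau_{\rm opt}-D>\frac{(n-D)\log y-1-n}{B}=(1-o(1))\frac nB\log X .
\]

(c) We have $\tau_1=D$ for $B\ge2n+h$. Taking $y=2$ in \eqref{eq:lower} gives $\tau_{\rm opt}>D-3+(n/2-1)/B$. So $\tau_{\rm opt}\le D+c$ forces $B>(n/2-1)/(c+3)$ for any $c\ge0$.\qed

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
The rule repairs each link separately, in the spirit of local correction \citep{APV}. Its schedule is rate-monotonic \citep{LL}.

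\emph{The refresh rule.}
In place of \eqref{eq:hb}, take $F=\lceil4h/B\rceil$ and $b=\lfloor FB/2\rfloor-h$, with the same $h$. Then $b\ge h$ and $b\ge FB/6$. Each frame has two halves of $h+b$ bits. The first half carries the patch of Algorithm~\ref{alg:main}.

The \emph{scale} of a layer $s\in[1,n]$ is the least $a\ge0$ with $s<2^{2^a}$. Every scale that occurs satisfies $2^a\le2\log n$. At node $j$, the \emph{record} of $k$ for scale $a$ is the bit $1$ followed by $d_{jk}$ in $2^a$ bits if $d_{jk}$ is a layer of scale $a$, and the bit $0$ otherwise. Its length is at most $1+2\log n\le b/2$. The record determines $\cS_j$ at all positions $\langle s,k\rangle$ with $s$ of scale $a$. It is applied together with the patch, by overwriting these positions in the copies and mirrors.

Let $Q=\lceil n/b\rceil$ and $\pi_a=16\cdot2^aQ$. At each boundary divisible by $\pi_a$, a node restarts its \emph{sweep} of scale $a$, which sends the records of $k=1,\dots,n$ in order. The second half of each frame serves the lowest scale whose sweep is unfinished. It carries as many further records as fit into $b$ bits, computed from the current $d_j$. Its header names the scale and the range of $k$, which may be empty. Malformed messages are ignored. Note that every frame of a sweep, except possibly the last, carries more than $b/2$ bits of records.

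\emph{Two observations.}
Let $U_{-1}$ be the first boundary after time $T$. Messages composed from then on are applied identically at both ends of each edge. So once such a message has overwritten a position, the copy and the mirror agree at that position forever.

Next, the proof in Appendix~\ref{app:local} uses nothing about the state at boundary $u_0$ except \eqref{eq:mirror}, and it uses \eqref{eq:mirror} only on $[1,rn]$. Records do not affect the proof of $(\mathrm B_\nu)$, because those composed at boundary $u-1$ describe a set that is correct up to $P_j(\nu)$. Consequently, if all copies and mirrors agree on $[1,rn]$ from a boundary $U\ge U_{-1}$ on, then $\cS_j\equiv_{rn}\cS_j^*$ for all $j$ from boundary
\begin{equation}\label{eq:restart}
U+r+\lceil Q\log(er)\rceil
\end{equation}
on.

\emph{Induction over the scales.}
Let $\bar a$ be the scale of layer $D+1$. For $0\le a\le\bar a$, put $r_a=\min\{2^{2^a}-1,\,D+1\}$. We find boundaries
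\[
U_a\le U_{a-1}+O(r_a+2^aQ)
\]
such that $\cC_{lj}\equiv_{r_an}\cM_{lj}$ for all edges and $\cS_j\equiv_{r_an}\cS_j^*$ for all nodes from $U_a$ on.

Let $U$ be the first multiple of $\pi_a$ with $U\ge U_{a-1}$. Consider a node $j$ during the $\pi_a$ frames that start at $U$. For $c<a$, its records of scale $c$ are correct throughout, by the induction hypothesis. Let $n_c$ be the number of entries of $d_j^*$ of scale $c$, so that $\sum_c n_c\le n$. One sweep of scale $c$ then uses at most
\[
1+\frac{2(n+2^cn_c)}{b}\le Q\Big(3+2^{c+1}\frac{n_c}{n}\Big)
\]
frames. There are $\pi_a/\pi_c$ such sweeps in the window. All lower scales together therefore use at most
\[
\frac{\pi_a}{16}\sum_{c<a}\Big(3\cdot2^{-c}+\frac{2n_c}{n}\Big)\le\frac{\pi_a}{2}
\]
frames, which leaves at least $8\cdot2^aQ$ frames for scale $a$. However $d_j$ changes, the sweep of scale $a$ needs at most $1+2n(1+2^a)/b\le5\cdot2^aQ$ frames. So it finishes within the window.

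Hence all copies and mirrors agree on $[1,r_an]$ from boundary $U+\pi_a\le U_{a-1}+2\pi_a$ on. Since $\log(er_a)\le2^a+2$, \eqref{eq:restart} gives the required $U_a$.

\emph{Total time.}
By Lemma~\ref{lem:step}(b), all states are correct from $U_{\bar a}$ on. We have $\sum_{a\le\bar a}r_a\le3D+1$ and $2^{\bar a}\le2\log(D+2)$. The number of frames is thus $O(D+1+\frac nb\log(D+2))$. To convert this to rounds, use $F/b\le6/B$, $F\le1+4h/B$ and $h(D+1)=O(n\log(D+2))$.\qed

\section{Proof of Theorem~\ref{thm:ap}}\label{app:ap}
The choice of $r$ gives $\rho_i\le r$ and $\cV_i(\rho_i)\subseteq\cV_i(r-1)$. By Theorem~\ref{thm:local}, for every $\rho\le\rho_i$ node $i$ computes
\[
\cA_j(\rho)=\{k\ne i\mid d^*_{jk}\le d^*_{ik}\le\rho\}.
\]
We show that the clusters are the components of $\cH_\rho$.

Let $k\in\cA_j(\rho)$. A shortest path from $j$ to $k$ avoids $i$, since otherwise $d^*_{jk}=1+d^*_{ik}$. Its nodes other than $k$ are within distance $\rho-1$ of $j$, so the path lies in $\cH_\rho$. Thus $\cA_j(\rho)$ is contained in the component of $j$.

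Conversely, let $k$ be a node of $\cH_\rho$, and let $j$ follow $i$ on a shortest path from $i$ to $k$. Then $d^*_{jk}=d^*_{ik}-1$, so $k\in\cA_j(\rho)$. If $k'$ is adjacent to $k$ in $\cH_\rho$ and $d^*_{ik}\le d^*_{ik'}$, then $d^*_{jk'}\le d^*_{ik}\le d^*_{ik'}$, so $k'\in\cA_j(\rho)$ as well. Hence every node and every edge of $\cH_\rho$ lies within a single set $\cA_j(\rho)$.

The clusters are therefore the components, each of them contains a neighbor of $i$, and the scan stops at $\rho_i$. All nodes of $\cV_i(\rho_i)$ have the same neighbors in $\cG[t]$ as in $\cG[T]$. If the first rule applies, the neighbors of $i$ remain connected to each other in $\cG[t]-i$, so $i$ is not an AP. If the second rule applies, the cluster with no node at distance $\rho_i$ has all its neighbors in $\cV_i(\rho_i)$, so it is a component of $\cG[t]-i$. It contains some but not all neighbors of $i$, so $i$ is an AP.

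The last assertion follows from $r\le D+1$, as in the proof of Theorem~\ref{thm:global}.\qed

\end{document}
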